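# Attack tolerance of general preferential attachment networks: exact thresholds when the highest degrees are removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free networks are believed to withstand random failures but not the loss of their highest-degree nodes. For preferential attachment, rigorous thresholds have been found when the oldest nodes are removed instead. In this paper we treat the attack by degree. The preference function is arbitrary, subject to a Malthusian condition, and the out-degrees are i.i.d., have finite mean and are not always one. For every degree-based attack that removes at least all nodes of degree above some $u$, we identify the percolation threshold of the remaining network and estimate it consistently from the degrees of one snapshot. Suppose further that the preference function is asymptotically linear and the out-degrees have finite variance. If the limiting in-degree survival function $\bar F$ has tail index $\gamma\in(1,2)$, then removing exactly the nodes of degree above $u$ leaves a threshold asymptotic to $(2-\gamma)/(\omega u\sqrt{\bar F(u)})$, with $\omega$ explicit. We also find the sharp constant for Pareto tails of index two, which include the Barabási–Albert model. In this setting the intact network is robust if and only if $\sum_k\sqrt{\bar F(k)}=\infty$, which can happen when the degrees have finite variance.

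**Keywords:** Network degrees · Preferential attachment · Targeted attack · Percolation · Regular variation

## 1 Introduction

Much of the interest in the degree distribution of a network comes from what it is thought to say about resilience. In an influential simulation study, Albert et al. (2000) found that networks grown by preferential attachment survive random failures but fall apart quickly when their nodes of highest degree are removed. For the configuration model, in which edges are placed uniformly given the degrees, the effect of such an attack can be computed from the degree distribution (Callaway et al. 2000; Janson 2009).

For growing networks, the rigorous theory has removed the oldest nodes instead. Bollobás and Riordan (2004) found the critical fraction for a version of the Barabási–Albert (BA) model. Eckhoff and Mörters (2014) removed the oldest fraction $\epsilon$ from a model with independently placed edges. For affine rules they obtained a threshold of order $\epsilon^{1/\gamma-1/2}$ for tail index $\gamma<2$ and $1/\log(1/\epsilon)$ for $\gamma=2$, and contrasted this with the configuration model. However, a snapshot does not record ages, and an attack by age leaves nodes of arbitrarily high degree. An attack by degree is harder to analyse, because the survival of a node depends on the very edges that would connect it. To our knowledge its threshold has not been determined even for the BA model.

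More is known without an attack. Dereich and Mörters (2013) characterised the threshold for concave rules in the model with independent edges, and showed that it vanishes exactly when the degree variance is infinite. Hazra et al. (2023) found it in closed form for affine rules and fixed out-degree.

Our starting point is the work of Boughen et al. (2025). They use the limiting degree distribution of Rudas et al. (2007) to infer the preference function of a general preferential attachment (GPA) model from a snapshot. They suggest that the fitted function indicates how vulnerable the network is to targeted attacks. Their theory is for trees, however, and they leave networks with cycles open.

This paper makes that suggestion precise. For GPA networks with random out-degrees and a Malthusian parameter, we determine the threshold after a degree-based attack on the hubs. For asymptotically linear preference functions, we then express its asymptotics through the tail of the degree distribution. The main tool is an exact configuration model that contains all but an arbitrarily small fraction of the edges, and that needs neither linearity nor concavity. Janson and Warnke (2021) used a different reduction to a configuration model for preferential attachment on a fixed set of nodes.

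The rest of the paper is organised as follows. Section 2 defines the model and states the results. Section 3 applies them to the spliced GPA model and the BA model, and Section 4 discusses what remains open. The longer proofs are in Appendix A.

## 2 General Preferential Attachment Model under Attack

### 2.1 From birth processes to the limiting degree distribution

Let $b:\{0,1,\ldots\}\to(0,\infty)$ be a preference function. Let $D_1,D_2,\ldots$ be independent copies of a positive integer variable $D$ with mean $\mu<\infty$ and $\Pr(D\ge2)>0$.

The network $G_1$ is a single node. To obtain $G_v$, we add node $v$ and send $D_v$ edges from it, one at a time. Each edge chooses an older node with probability proportional to $b(k)$, where $k$ is that node's current in-degree. Multiple edges are allowed. *Degree* means in-degree plus out-degree, and components ignore directions.

Let $\zeta$ be a pure birth process, independent of $D$, that starts at $0$ and has rates $b(0),b(1),\ldots$. Write $t_1<t_2<\cdots$ for its jump times, and set
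$$\hat\rho(z)=\mathbb E\sum_{i\ge1}e^{-zt_i}=\sum_{k\ge0}\prod_{i=0}^k\frac{b(i)}{z+b(i)}.$$
Throughout, we assume the Malthusian condition
$$\mu<\hat\rho(z)<\infty\quad\text{for some }z>0.\tag{1}$$
Then $\hat\rho(\lambda)=\mu$ has a unique root $\lambda$. We do not assume that $b$ is monotone.

**Theorem 2.1.** *Almost surely, the proportion of nodes of $G_n$ with out-degree $d$ and in-degree greater than $k$ converges to $\Pr(D=d)\bar F(k)$, where*
$$\bar F(k)=\mathbb Ee^{-\lambda t_{k+1}}=\prod_{i=0}^k\frac{b(i)}{\lambda+b(i)}.\tag{2}$$
See Appendix A.1 for the proof.

This is the formula of Rudas et al. (2007), with $\hat\rho(\lambda)=1$ replaced by $\hat\rho(\lambda)=\mu$. If $b(k)/k\to\beta\in(0,\infty)$, then $\bar F$ is regularly varying with tail index $\gamma=\lambda/\beta$, and $\gamma>1$ by (1).

### 2.2 The threshold after an attack

An *attack* is a function $q(d,k)\in[0,1]$. Each node of $G_n$ with out-degree $d$ and in-degree $k$ survives independently with probability $q(d,k)$. We call $q$ a *hub attack* if, for some $u$, it vanishes whenever $d+k>u$.

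After the attack, each remaining edge is retained independently with probability $p\in(0,1]$. Let $\mathcal C_n$ be the size of the largest resulting component. There is a *giant* if $\Pr(\mathcal C_n\ge\delta n)\to1$ for some $\delta>0$, and *no giant* if $\mathcal C_n/n\to0$ in probability. The *threshold* is $p_c$ if there is a giant for $p>p_c$ and no giant for $p<p_c$. A threshold above one means that the attack alone destroys the giant.

Let $U$ be an independent uniform variable, and let $\chi(a)=\mathbb I\{U\le q(D,\zeta(a))\}$ indicate the survival of a node of age $a$. For functions $g$ on $[0,\infty)$, extended by zero to negative arguments, define
$$\begin{aligned}
Ag(a)&=\frac1\mu\,\mathbb E\Big[D\chi(a)\sum_ie^{-\lambda t_i/2}g(a-t_i)\Big],\\
Bg(a)&=\frac1\mu\,\mathbb E\Big[\sum_{i\ne j}e^{-\lambda(t_i+t_j)/2}\chi(a+t_i)\,g(a+t_i-t_j)\Big],\\
Cg(a)&=\frac1\mu\,\mathbb E\big[D(D-1)\chi(a)\big]\,g(a).
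\end{aligned}\tag{3}$$
These describe the ways in which a path can cross a surviving node: by one in-edge and one out-edge, by two in-edges, or by two out-edges. All three preserve positivity, and $B$ and $C$ are symmetric. Norms and adjoints refer to $L^2(0,\infty)$. Put
$$R=\sum_{r\ge0}(pA)^r,\qquad \Lambda(p)=p^2\big\|C^{1/2}R^*BR\,C^{1/2}\big\|.\tag{4}$$

**Theorem 2.2.** *Let $q$ be a hub attack. Then $\Lambda$ is finite and continuous on $[0,\infty)$, and $\Lambda(p)/p^2$ is non-decreasing. The threshold is the unique root of $\Lambda(p)=1$, or $\infty$ if $\Lambda$ vanishes identically.* See Appendices A.2 and A.3 for the proof.

Replacing $q$ by $pq$ multiplies $A$, $B$ and $C$ by $p$. The same threshold therefore applies when nodes, rather than edges, fail at random.

### 2.3 Tail behaviour and attack tolerance

Let $p_c(u)$ be the threshold when exactly the nodes of degree above $u$ are removed. Define
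$$\Sigma(u)=\sum_{k=0}^{u-1}\sqrt{\bar F(k)},\qquad \omega_u^2=\frac{\mathbb E[D(D-1);D\le u]}{\mu^2},\qquad\omega=\lim_{u\to\infty}\omega_u,$$
and
$$\kappa=\prod_{k\ge0}\frac{\sqrt{b(k)(b(k)+\lambda)}}{b(k)+\lambda/2}.$$
The constant $\kappa$ is positive when $\sum_kb(k)^{-2}<\infty$.

**Theorem 2.3.** *Suppose that $b(k)/k\to\beta\in(0,\infty)$, and let $\gamma=\lambda/\beta$.*

*(a) Let $1<\gamma<2$ and $\omega_{u-1}/\omega_u\to1$; the latter holds whenever $\mathbb ED^2<\infty$. Then, as $u\to\infty$,*
$$p_c(u)\sim\frac{2}{\omega_u\Sigma(u)}\sim\frac{2-\gamma}{\omega_u\,u\sqrt{\bar F(u)}}.$$

*(b) Let $k^2\bar F(k)$ converge to a positive finite limit, and let $\mathbb ED^2<\infty$. Then*
$$p_c(u)\sim\frac{x_*}{\Sigma(u)},\qquad x_*=\int_0^\infty\frac{\mathrm dz}{1+2\kappa z+\omega^2z^2}.$$
See Appendices A.4 and A.5 for the proof.

In case (a) with $\mathbb ED^2<\infty$, the configuration model with the same degrees has threshold asymptotic to $2\mu(2-\gamma)/(\gamma u^2\bar F(u))$. The threshold of the grown network is of the order of the square root of this, so the grown network is much more fragile.

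The same method gives the limit of $p_c(u)$ for every $b$ satisfying (1). Let
$$\rho_1=\hat\rho(\lambda/2),\qquad\rho_2=\mathbb E\sum_{i\ne j}e^{-\lambda(t_i+t_j)/2}=2\sum_{0\le j<k}\bar F(j)\prod_{i=j+1}^k\frac{b(i)}{\lambda/2+b(i)}.$$

**Theorem 2.4.** *Let $\nu=\rho_1+\omega\sqrt{\rho_2}\in(1,\infty]$. Then $p_c(u)\downarrow1/\nu$, and $1/\nu$ is the threshold of the intact network.* See Appendix A.6 for the proof.

For $D=m$ and $b(k)=k+m+\delta$, this agrees with the formula of Hazra et al. (2023). We call the intact network *robust* if its threshold is zero.

**Corollary 2.5.** *Suppose that $\sum_kb(k)^{-2}<\infty$ and $\mathbb ED^2<\infty$. The network is robust if and only if $\sum_k\sqrt{\bar F(k)}=\infty$. There are increasing preference functions for which it is robust although the limiting degree distribution has finite variance.*

*Proof.* By (2), $\|e^{-\lambda t_i/2}\|_2=\sqrt{\bar F(i-1)}$, and $\mathbb Ee^{-\lambda t_i/2}$ is at least $\kappa$ times this. Minkowski's inequality then gives $\kappa\Sigma(\infty)\le\nu\le(1+\omega)\Sigma(\infty)$.

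For the example, fix $a\in(1,2]$ and take
$$b(k)=\frac{k+c}{1+a/(2\log(k+e))}.$$
As $c$ runs through $(0,\infty)$, $\hat\rho(2)$ moves continuously from $0$ to $\infty$, so we can choose $c$ with $\hat\rho(2)=\mu$. Condition (1) holds because $\hat\rho$ is finite on $(1,\infty)$. Then $\bar F(k)\asymp k^{-2}(\log k)^{-a}$, so $\sum k\bar F(k)<\infty$ while $\sum\sqrt{\bar F(k)}=\infty$. ∎

### 2.4 Inference

Let $n_k$ and $n_{>k}$ count the nodes of a snapshot with in-degree equal to $k$ and greater than $k$. Fix a hub attack with cut-off $u$. Compute $\hat p_c$ from (3) and (4) using $\lambda=1$, the empirical out-degree distribution, and the estimates $\hat b(k)=n_{>k}/n_k$, $k\le u$, of Gao et al. (2017).

**Corollary 2.6.** *For every fixed hub attack, $\hat p_c\to p_c$ almost surely in $(0,\infty]$.*

*Proof.* Dividing $b$ by $\lambda$ leaves the network unchanged, so we may assume that $\lambda=1$. Theorem 2.1 then gives $\hat b(k)\to b(k)$.

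The operators (3) depend only on $\mu$, on $\Pr(D=d)$ for $d\le u$, and on the law of $(t_1,\ldots,t_{u+1})$. This law is continuous in total variation as a function of $b(0),\ldots,b(u)$. The random operators inside the expectations have norms bounded in terms of $u$. Hence $A$, $B$, $C$ and $\Lambda(p)$ are continuous in these parameters. Since $\Lambda(p)/p^2$ is non-decreasing, so is the root of $\Lambda(p)=1$. ∎

## 3 Applications

Assume that $\mathbb ED^2<\infty$, and remove the $\lfloor\epsilon n\rfloor$ nodes of highest degree, breaking ties arbitrarily. Let $u$ be the least integer such that the limiting proportion of degrees above $u$ is less than $\epsilon$. By Theorem 2.1, for small $\epsilon$ there is a giant when $p>p_c(u-2)$ and none when $p<p_c(u)$. In both cases of Theorem 2.3, these two values are asymptotically equal as $\epsilon\to0$, and $\bar F(u)\sim\epsilon$. We write $p_\epsilon$ for either value.

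The spliced model of Boughen et al. (2025) has $b(k)=k^\alpha+b_0$ for $k\le k_0$, and $b(k)=b(k_0)+\beta(k-k_0)$ for $k>k_0$. For $z>\beta$,
$$\hat\rho(z)=\sum_{k=0}^{k_0-1}\prod_{i=0}^k\frac{b(i)}{z+b(i)}+\frac{b(k_0)}{z-\beta}\prod_{i=0}^{k_0-1}\frac{b(i)}{z+b(i)},$$
so (1) always holds. Moreover $\bar F(k)\sim c_Fk^{-\gamma}$, where
$$c_F=\bar F(k_0-1)\,\frac{\Gamma(\gamma+b(k_0)/\beta)}{\Gamma(b(k_0)/\beta)}.$$
There are three regimes:

(a) If $\hat\rho(2\beta)<\mu$, then $\gamma<2$ and $p_\epsilon\sim(2-\gamma)\,\omega^{-1}c_F^{-1/\gamma}\,\epsilon^{1/\gamma-1/2}$.

(b) If $\hat\rho(2\beta)=\mu$, then $\gamma=2$ and $p_\epsilon\sim2x_*/(\sqrt{c_F}\log(1/\epsilon))$.

(c) If $\hat\rho(2\beta)>\mu$, then $\gamma>2$ and $p_\epsilon\to1/\nu>0$.

Within regime (a), a heavier tail gives a lower threshold for all small $\epsilon$, even when the out-degree distribution is held fixed. In this sense, stronger hubs leave the network more resilient after the largest of them are lost.

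The BA model has $D=m\ge2$ and $b(k)=k+m$. Here $\lambda=2$, $c_F=m(m+1)$, $\kappa^2=m/(m+1)$ and $\omega^2=(m-1)/m$. Evaluating $x_*$ gives
$$p_\epsilon\sim\frac{\log\big((m+1)/(m-1)\big)}{\log(1/\epsilon)}.$$

## 4 Conclusion and Discussion

Under the Malthusian condition, the degrees of a single snapshot determine the threshold of a GPA network after any hub attack. In the scale-free cases of Theorem 2.3, the governing quantity is the truncated sum of $\sqrt{\bar F}$, whereas for the configuration model it is the truncated second moment.

We have not determined the size of the giant, its uniqueness, or the behaviour at $p=p_c$. At tail index two, the sharp constant is proved only for Pareto tails. Attacks that recompute the degrees after each removal also remain open.

## Appendix A Proofs and Derivations

### A.1 Proof of Theorem 2.1

We use an embedding of the type introduced by Athreya and Karlin (1968); see also Banerjee and Bhamidi (2021). Give each node $v$ an independent copy $\zeta_v$ of $\zeta$, called its *clock*, and independent uniform variables $U_v,U_{v,1},U_{v,2},\ldots$. The variable $U_v$ decides whether $v$ survives the attack.

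A clock starts at the birth time $\sigma_v$ of its node, and its jumps are called *rings*. Set $\sigma_1=0$. Node $v\ge2$ is born at the $(D_2+\cdots+D_v)$th ring of the whole system. The last $D_v$ of these rings are its edges, each pointing to the owner of the clock that rang. By the lack of memory, the network at time $\sigma_n$ has the law of $G_n$.

Let $N(t)$ and $J(t)$ count the births and the rings up to time $t$. Fix $z$ as in (1), so that $z<\lambda$. The following is an analogue of the theorem of Nerman (1981).

**Lemma A.1.** *Let $\varphi_v(a)$ be a fixed function of $a$ and of the variables of node $v$. Suppose that it has finitely many discontinuities on bounded intervals, and that $\mathbb E\sup_ae^{-za}|\varphi_v(a)|<\infty$. Then almost surely $J(t)/N(t)\to\mu$, $N(t-r)/N(t)\to e^{-\lambda r}$ for all $r\ge0$, and*
$$\frac1{N(t)}\sum_{v\le N(t)}\varphi_v(t-\sigma_v)\to\int_0^\infty\lambda e^{-\lambda a}\,\mathbb E\varphi_1(a)\,\mathrm da.$$

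*Proof.* First, $\sigma_n\to\infty$. Otherwise, for each $\delta>0$, all but finitely many clocks would run for a time less than $\delta$ before $\lim\sigma_n$. The strong law and $J(\sigma_n)\ge n-1$ would give $\mathbb E\zeta(\delta)\ge1$, which fails for small $\delta$. The strong law for the $D_v$ now gives $J(t)/N(t)\to\mu$.

By Helly's theorem, any sequence of times tending to infinity has a subsequence along which $N(t-r)/N(t)\to\psi(r)$ for all $r\ge0$. Here $\psi$ is non-increasing and $\psi(0)=1$. With $I_l=(l\delta,(l+1)\delta]$,
$$\sum_{l\ge0}\ \sum_{v\le N(t-r-(l+1)\delta)}\zeta_v(I_l)\ \le\ J(t-r)\ \le\ \sum_{l\ge0}\ \sum_{v\le N(t-r-l\delta)}\zeta_v(I_l).\tag{5}$$
Divide by $N(t)$, apply the strong law to each inner sum, and let $\delta\to0$ through the rationals. The lower bound gives $\mu\psi(r)\ge\int\psi(r+s)\rho(\mathrm ds)$, where $\rho$ is the intensity measure of $\zeta$, which has a density. Thus $\phi(r)=e^{\lambda r}\psi(r)$ satisfies
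$$\phi(r)\ge\mathbb E\phi(r+Z),\tag{6}$$
where $Z$ has law $\mu^{-1}e^{-\lambda s}\rho(\mathrm ds)$.

By (1), $Z$ has an exponential moment. Hence there is an $r_0$ such that a random walk with steps $Z$ overshoots any level by at most $r_0$ with probability at least $1/2$. Stopping the walk when it passes $r-r_0$ gives $1=\phi(0)\ge\frac12e^{\lambda(r-r_0)}\psi(r)$. So $\phi\le2e^{\lambda r_0}$, whatever the subsequence.

Fix $z'\in(z,\lambda)$. For a sufficiently large $r$, it follows that $N(t-r)\le e^{-z'r}N(t)$ for all large $t$. Iterating gives $N(t-s)\le c\,e^{-z's}N(t)$ for all $s,t\ge0$, with a finite random $c$. Group the nodes by the integer part of their age, and apply the strong law to $\sup_ae^{-za}|\varphi_v(a)|$. For integer $T$ and a finite random $c'$, this gives
$$\sum_{v:\,t-\sigma_v\ge T}|\varphi_v(t-\sigma_v)|\le c'e^{-(z'-z)T}N(t).\tag{7}$$

The bound (7) applies to $\varphi_v=\zeta_v$, since $e^{-za}\zeta(a)\le\sum_ie^{-zt_i}$. Rings of old nodes are therefore negligible, and the upper bound in (5) gives equality in (6).

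For a random walk $S_j$ whose steps have a density, the total variation distance between the laws of $S_j$ and $r+S_j$ tends to zero (Lindvall 1992). As $\phi$ is bounded, it is constant. Hence $\psi(r)=e^{-\lambda r}$.

Finally, discard the old nodes using (7). On each short interval of ages, bound $\varphi_v$ by its supremum and infimum and apply the strong law. Dominated convergence, as the intervals shrink, gives the last assertion. ∎

Theorem 2.1 is the case $\varphi_v(a)=\mathbb I\{D_v=d,\ \zeta_v(a)>k\}$. ∎

### A.2 A configuration model inside the network

**Operator bounds.** Let $q$ be a hub attack with cut-off $u$, and set
$$X_L=\sum_{i\le u}e^{-\lambda t_i/2}\,\mathbb I\{t_{u+1}-t_i>L\}.$$
If $\chi(a)=1$, then $a<t_{u+1}$. Also, shifts have norm at most one, and $D$ is independent of $\zeta$. Writing $\mathbb I_{>L}$ for multiplication by the indicator of $(L,\infty)$, we obtain
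$$\|A\,\mathbb I_{>L}\|\le\mathbb EX_L,\qquad\|B\,\mathbb I_{>L}\|\le\mu^{-1}\mathbb E[X_0X_L],\qquad\|C\|\le\mu\omega_u^2.\tag{8}$$
Taking $L=0$ shows that $A$ and $B$ are bounded.

The spectral radius of $A$ is zero. To see this, conjugate $A$ by the weight $e^{-y\min(a,L+1)}$. The result has norm at most $\mathbb E\sum_{i\le u}e^{-y\min(t_i,1)}+\mathbb EX_L$, which is arbitrarily small for large $y$ and $L$. Hence $R$ is bounded and continuous in $p$. Together with positivity, this proves the assertions about $\Lambda$ in Theorem 2.2.

**Free rings.** Divide time into *windows* of length $\eta$. Suppose that node $v$ was born before a window and rings exactly once in it, this being its $i$th ring. The sub-probability density of the position $x$ of that ring is
$$h_i(x)=b(i-1)\,e^{-b(i-1)x-b(i)(\eta-x)},\qquad0<x\le\eta.$$
Call the ring *free* if $U_{v,i}\le\min h_i/h_i(x)$. The *record* of a window consists of the non-free rings with their owners, the set of owners of free rings, and the unordered set of free ring times.

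**Lemma A.2.** *Given the out-degrees and all records, the bijections between free ring times and their owners are uniform, and independent for different windows.*

*Proof.* Condition on the past at the start of a window. The existing clocks evolve independently, and by construction a free ring has constant density. So, given the set of owners, the free times are i.i.d. uniform and independent of the other clocks.

Births within the window depend on the free times only through their unordered set. The bijection is therefore uniform given the past and the record. The in-degrees and the number of rings at the end of the window are determined by their initial values and the record. Later records thus carry no information on the bijection, and induction over the windows completes the proof. ∎

**Regular edges.** Measure ages backwards from $\sigma_n$. Call a window *regular* if it lies within ages $[0,1/\eta]$ and contains at least $\eta^3n$ free rings. There are at most $\eta^{-2}$ regular windows. Call an edge *regular* if it is a free ring in a regular window.

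Almost surely, for large $n$, at most $\epsilon(\eta)n$ edges are irregular, where $\epsilon(\eta)$ is deterministic and tends to zero with $\eta$. Indeed, with $t_0=0$, the $i$th ring of a node is free whenever
$$t_i-t_{i-1}>\eta,\qquad t_{i+1}-t_i>\eta,\qquad U_{v,i}\le e^{-\eta|b(i)-b(i-1)|}.$$
By Lemma A.1, the number of rings per node that violate this condition converges to $\mathbb E\sum_ie^{-\lambda t_i}\mathbb I\{i\text{ violates it}\}$. This tends to zero with $\eta$ by dominated convergence. The same lemma controls the edges that are too old or too young, and windows with too few free rings account for at most $\eta n$ more.

Let $\mathcal H_n$ be generated by the out-degrees, the $U_v$, the records, and the bijections in the irregular windows. It determines the degrees in $G_n$ and the set of surviving nodes.

Split each edge into an *out-stub* at its source and an *in-stub* at its target. The *type* $s$ of a stub is its kind (out or in) together with its window, and $\bar s$ is the type of the other kind in the same window. By Lemma A.2, given $\mathcal H_n$, the regular stubs of types $s$ and $\bar s$ are matched uniformly, and independently across windows.

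**Path sums.** Fix $M\ge2$ and put $q_M(d,k)=q(d,k)\mathbb I\{d+k\le M\}$. Call node $v$ *good* if it survives $q_M$ and its regular out-edges lie in the window containing $\sigma_v$. The second requirement excludes at most one node per regular window.

Let $m_s=m_{\bar s}$ be the number of regular stubs of type $s$. Let $m_{ss'}$ be the number of ordered pairs of distinct regular stubs, of types $s$ and $s'$, at a common good node. Define
$$\hat Q(s,s')=\frac{m_{\bar ss'}}{m_s},\qquad Q=\begin{pmatrix}A^*&B\\C&A\end{pmatrix},\qquad e(a)=\sqrt\lambda\,e^{-\lambda a/2},\qquad\mathbf e=(e,e),$$
with $\hat Q(s,\cdot)=0$ if $m_s=0$. The operator $Q$ acts on functions of kind and age, with the kind "out" listed first.

**Lemma A.3.** *Form $Q$ from $q_M$. For bounded, uniformly continuous functions $g_0,\ldots,g_\ell$ of kind and age, evaluated on types at the midpoints of the windows, put*
$$\hat W=\frac1{\mu n}\sum_{s_0,\ldots,s_\ell}m_{s_0}g_0(s_0)\prod_{i=1}^\ell\hat Q(s_{i-1},s_i)g_i(s_i),\qquad W=\langle\mathbf e,\,g_0Qg_1\cdots Qg_\ell\,\mathbf e\rangle.$$
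*Almost surely, $\limsup_n|\hat W-W|$ is at most a deterministic quantity that tends to zero with $\eta$.*

*Proof.* For the moment, count all stubs, and give each out-stub the age of its node. By Lemma A.1, the empirical age distribution of the stubs of either kind converges to $\pi(\mathrm da)=e(a)^2\mathrm da$.

Next take the empirical measure of ordered pairs of distinct stubs at nodes surviving $q_M$, divided by $\mu n$. By Lemma A.1 and the identity $e^{-\lambda t_i/2}e(a-t_i)=e(a)$, it converges weakly to the symmetric measure $\Pi$ given by
$$\int g\otimes h\,\mathrm d\Pi=\Big\langle eg,\begin{pmatrix}C&A\\A^*&B\end{pmatrix}eh\Big\rangle.$$
The marginals of $\Pi$ are at most $M\pi$. They have no atoms, so the convergence is uniform over rectangles.

Define ideal counts $m^0_s=\mu n\,\pi(s)$ and $m^0_{ss'}=\mu n\,\Pi(s\times s')$, and form $Q^0$ and $W^0$ from them in the same way as $\hat Q$ and $\hat W$. Deleting an irregular edge changes the counts by $O(M)$ in total. Therefore
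$$\Delta=\sum_s|m_s-m_s^0|+\sum_{s,s'}|m_{ss'}-m^0_{ss'}|$$
is eventually at most $n$ times a deterministic quantity that tends to zero with $\eta$.

The row sums of $\hat Q$ and $Q^0$ are at most $M$, and $\sum_sm_s\hat Q(s,s')\le Mm_{s'}$. Moreover,
$$\sum_{s,s'}m_s\,|\hat Q(s,s')-Q^0(s,s')|\le M\Delta.$$
Replacing one factor at a time gives $|\hat W-W^0|\le c\Delta/n$, where $c$ does not depend on $\eta$.

Finally, let $P$ be the orthogonal projection onto functions of the form $e$ times a function of the type. Then $W^0$ is obtained from $W$ by replacing $Q$ with $PQP$, and each $g_i$ with its step approximation. As $\eta\to0$, $P$ tends strongly to the identity, uniformly in the position of the windows. Since $Q$ is bounded, $W^0\to W$. ∎

### A.3 Proof of Theorem 2.2

**Step 1: a criterion for no giant.** For any attack, let $w_\ell=\langle\mathbf e,Q^\ell\mathbf e\rangle\in[0,\infty]$. We show that there is no giant if $p^\ell w_\ell\to0$.

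Fix $\ell$ and $\epsilon>0$. By Lemma A.1, the empirical degrees are uniformly integrable. So there is a $\delta>0$ such that, almost surely for large $n$, every set of at most $\delta n$ nodes has at most $\epsilon n$ nodes within distance $\ell+1$ of it.

Call a node *exceptional* if it has degree above $M$, meets an irregular edge, or fails the second requirement for being good. Choose $M$ large and then $\eta$ small, so that eventually at most $\delta n$ nodes are exceptional.

Consider a node at distance more than $\ell+1$ from all exceptional nodes. If its retained component has more than $M^{\ell+1}$ nodes, then it starts a self-avoiding path of $\ell+1$ retained regular edges through good nodes.

Such a path is specified by its first stub and by the ordered pairs of stubs at its $\ell$ interior nodes. Given $\mathcal H_n$, the required matches have probability at most $\prod_{i<\ell}(m_{s_i}-\ell)^{-1}$, and each $m_{s_i}\ge\eta^3n$. The conditional expected number of these paths is therefore at most $(1+o(1))\mu np^\ell\hat W$, with all $g_i=1$.

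Since $q_M\le q$, Lemma A.3 gives, for small $\eta$,
$$\limsup_n\mathbb E\,\mathcal C_n/n\le\epsilon+\mu p^\ell(w_\ell+\epsilon).$$
Let $\epsilon\to0$ and then $\ell\to\infty$.

**Step 2: no giant if $\Lambda(p)<1$.** Expanding $\sum_\ell(pQ)^\ell$ according to its off-diagonal factors gives
$$\sum_{\ell\ge0}(pQ)^\ell=\sum_{j\ge0}\begin{pmatrix}0&pR^*B\\pRC&0\end{pmatrix}^{j}\begin{pmatrix}R^*&0\\0&R\end{pmatrix}.\tag{9}$$
The square of the first matrix is block diagonal, and both blocks have spectral radius $\Lambda(p)$. So $\sum_\ell p^\ell w_\ell<\infty$, and Step 1 applies.

**Step 3: $p\hat Q$ is supercritical if $\Lambda(p)>1$.** Take $M\ge u$, and choose $p'<p$ with $\Lambda(p')>1$. The norm of a symmetric, positivity-preserving operator is the supremum of its quadratic form over non-negative unit vectors. By approximation, there are a finite truncation $R'$ of $\sum_r(p'A)^r$ and a continuous, compactly supported $g\ge0$ such that
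$$\langle Ceg,H\,Ceg\rangle>\langle eg,Ceg\rangle,\qquad H=p'^2R'^*BR'.$$
Both sides are finite linear combinations of path sums $W$, in which the intermediate $g_i$ are indicators of a kind.

The matrix $\hat Q$ has the same block form as $Q$, with adjoints taken for the weights $m_s$. Its block $\hat B$ is symmetric, and $\hat C$ is diagonal by the definition of a good node. Fix $\eta$ small. By Lemma A.3, almost surely for large $n$, the same strict inequality holds for these blocks. Hence $\hat H\hat C$ has spectral radius above one.

The series $\sum_j(\hat H\hat C)^j$ then diverges. By the matrix version of (9), so does $\sum_\ell(p'\hat Q)^\ell$. Therefore $p\hat Q$ has spectral radius at least $1+2\xi$, where $\xi=\min\{1,(p/p'-1)/2\}$.

Take a non-negative Perron eigenvector of $\hat Q$ with largest entry one. Let $S\le2\eta^{-2}$ be the number of regular types, and put $\tau=\xi/M$. One of the intervals $[\tau^{j+1},\tau^j)$, $0\le j<S$, contains no entry. Set all entries below that interval to zero. Since the row sums of $\hat Q$ are at most $M$, the resulting vector $\phi$ satisfies
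$$p\hat Q\phi\ge(1+\xi)\phi,\qquad\phi(s)\in\{0\}\cup[\tau^{2\eta^{-2}},1].\tag{10}$$

**Step 4: exploration.** Condition on $\mathcal H_n$. Call a regular stub *useful* if it lies at a good node and $\phi$ is positive on its type. By (10), at least $\eta^3n/M^2$ nodes carry useful stubs.

We maintain a set of *active* stubs and a set of *touched* good nodes. Each step proceeds as follows.

1. If no stub is active, touch a new node carrying useful stubs, and activate these stubs.
2. Choose an active stub. Reveal its partner and whether their edge is retained, and deactivate both stubs.
3. If the partner lies at an untouched good node, touch that node. If in addition the edge is retained, activate the other useful stubs of that node.

Let $\Phi_i$ be the sum of $\phi$ over the active stubs after step $i$. At most $2i$ nodes have been touched by then. If step $i$ uses a stub of type $s$, the conditional expected increment of $\Phi$ is at least
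$$-\phi(s)+p\hat Q\phi(s)-\frac{2iM^2}{m_s}-\frac{2iM}{m_s-i}.$$
The last two terms account for nodes already touched and for an active partner. By (10) and $m_s\ge\eta^3n$, this expression exceeds a fixed positive constant for all $i\le\delta n$, for some deterministic $\delta>0$.

The increments are bounded in terms of $M$. By the Azuma–Hoeffding inequality, with probability tending to one, $\Phi_i>0$ for all $i\in[\delta n/2,\delta n]$. All these steps then use stubs of a single retained component, which has at least $\delta n/(2M)-1$ nodes. So there is a giant. ∎

### A.4 Proof of Theorem 2.3(a)

Now $\chi(a)=\mathbb I\{D+\zeta(a)\le u\}$. Write $\theta_i=\sqrt{\bar F(i-1)}=\|e^{-\lambda t_i/2}\|_2$ and $\Sigma=\Sigma(u)$. Karamata's theorem gives $\Sigma\sim2u\theta_u/(2-\gamma)$ (Bingham et al. 1987).

**Step 1: reduction to $\|B\|$.** We have $\|X_0\|_2\le\Sigma$. The variable $t_{u+1}-t_i$ is independent of $t_i$ and has mean at most $c\log(2u/i)$. The inequalities of Minkowski and Markov, together with Potter's bounds, give
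$$\|X_L\|_2\le\sum_{i\le u}\theta_i\sqrt{c\log(2u/i)/L}\le c'\Sigma/\sqrt L.$$
By (8),
$$\|A\|\le\Sigma,\qquad\mu\|B\|\le\Sigma^2,\qquad\|A\mathbb I_{>L}\|\le\frac{c'\Sigma}{\sqrt L},\qquad\mu\|B\mathbb I_{>L}\|\le\frac{c'\Sigma^2}{\sqrt L}.\tag{11}$$
On the other hand, $\|\mathbb I_{\le L}A\|\le\mathbb E\zeta(L)$, which does not depend on $u$. Insert $\mathbb I_{\le L}+\mathbb I_{>L}$ between the two factors of $A^2$ and of $BA$. Letting $u\to\infty$ and then $L\to\infty$ gives
$$\|A^2\|=o(\Sigma^2),\qquad\|BA\|=o(\Sigma^3).$$

Take $p=x/(\omega_u\Sigma)$ with $x$ fixed. Then $R=(I+pA)(I-p^2A^2)^{-1}$ is bounded uniformly for large $u$. Since $B(R-I)=pBAR$, it follows that $\|R^*BR-B\|=o(\Sigma^2)$.

The operator $C$ multiplies by $\mu\,\mathbb E\,\omega^2_{u-\zeta(a)}$. This is at most $\mu\omega_u^2$. By the assumption on $\omega_u$, it is asymptotic to $\mu\omega_u^2$ uniformly for $a\le L$. Using (11) once more,
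$$\Lambda(p)=x^2\mu\|B\|/\Sigma^2+o(1).\tag{12}$$

**Step 2: the norm of $B$.** Fix $\delta\in(0,1)$ and put $k=\lfloor\delta u\rfloor$. Let $B_\delta$ keep only the terms with $i,j>k$ in (3). Then
$$\mu\|B-B_\delta\|\le2\Sigma(k)\Sigma\sim2\delta^{1-\gamma/2}\Sigma^2.\tag{13}$$

In each term of $B_\delta$, factor out $e^{-\lambda t_k}$, whose mean is $\theta_k^2\sim\delta^{-\gamma}\theta_u^2$. The rest of the term is bounded for bounded $g$. It depends only on $D$ and the increments after $t_k$, so it is independent of this factor. Kolmogorov's inequality gives
$$\max_{k\le i\le u+1}\big|t_i-t_k-\beta^{-1}\log(i/k)\big|\to0\quad\text{in probability}.$$

Let $\psi(a)=e^{-(\beta-\lambda/2)a}$, and write $i=yu$ and $j=zu$. By bounded convergence of the Riemann sums, uniformly for $a$ in bounded intervals,
$$\frac{\mu B_\delta\psi(a)}{(u\theta_u)^2}\to\iint_{\substack{\delta<y<e^{-\beta a}\\ \delta<z<ye^{\beta a}}}(yz)^{-\gamma/2}\,\psi\big(a+\beta^{-1}\log(y/z)\big)\,\mathrm dz\,\mathrm dy.$$
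Substitute $z=ye^{\beta(a-s)}$. As $\delta\downarrow0$, the right-hand side increases to
$$e^{(\beta-\lambda/2)a}\int_0^{e^{-\beta a}}y^{1-\gamma}\,\mathrm dy\int_0^\infty\beta\,\psi(s)^2\,\mathrm ds=\frac{\psi(a)}{(2-\gamma)^2}.$$

Testing the quadratic form of $B$ on $\psi$ gives $\liminf\mu\|B\|/(u\theta_u)^2\ge(2-\gamma)^{-2}$. For the upper bound, recall Schur's test: a symmetric non-negative kernel $T$ with $Th\le ch$ for some $h>0$ has norm at most $c$. Apply it to $\mathbb I_{\le L}B_\delta\mathbb I_{\le L}$ with $h=\psi$. By (11) and (13), letting $L\to\infty$ and $\delta\to0$ gives the matching upper bound.

Hence $\mu\|B\|\sim\Sigma^2/4$. By (12), $\Lambda(p)\to x^2/4$, and Theorem 2.2 completes the proof. ∎

### A.5 Proof of Theorem 2.3(b)

**Step 1: rescaling.** Put $Y_i=e^{-\lambda t_i/2}/\theta_i$. Then $\mathbb EY_i^2=1$ and $\mathbb EY_i\downarrow\kappa>0$, so $Y_i/\mathbb EY_i$ is a martingale bounded in $L^2$. Therefore $Y_i\to Y$ almost surely and in $L^2$, with $\mathbb EY=\kappa$ and $\mathbb EY^2=1$. Also $t_i\sim\beta^{-1}\log i$ almost surely.

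Let $L=\beta^{-1}\log u$, and consider the random measure
$$\Xi_u=\Sigma^{-1}\sum_{i\le u}\theta_iY_i\,\delta_{t_i/L}.$$
Since $i\theta_i$ has a positive limit, $\Xi_u$ converges weakly, almost surely, to $Y$ times Lebesgue measure on $[0,1]$. Its total mass converges in $L^2$.

In the variable $s=a/L$, we have $\chi=\mathbb I\{s<\tau_u\}$, where $\tau_u=t_{u+1-D}/L\to1$ almost surely (we set $\tau_u=0$ if $D>u$). The operators become
$$\begin{aligned}
\Sigma^{-1}Ag(s)&=\mu^{-1}\mathbb E\Big[D\,\mathbb I\{s<\tau_u\}\int g(s-r)\,\Xi_u(\mathrm dr)\Big],\\
\Sigma^{-1}A^*g(s)&=\mu^{-1}\mathbb E\Big[D\int\mathbb I\{s+r<\tau_u\}\,g(s+r)\,\Xi_u(\mathrm dr)\Big],\\
\mu\Sigma^{-2}Bg(s)&=\mathbb E\iint\mathbb I\{s+r<\tau_u\}\,g(s+r-r')\,\Xi_u(\mathrm dr)\,\Xi_u(\mathrm dr')+O(\Sigma^{-2}\sup|g|).
\end{aligned}$$
The error comes from the terms $i=j$, for which $\sum_i\theta_i^2=\mu$.

Let $Vg(s)=\int_0^sg$, regarded as an operator on $[0,1]$. For bounded continuous $g$ and $s<1$, the four functions
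$$\Sigma^{-1}Ag,\qquad\Sigma^{-1}A^*g,\qquad\mu\Sigma^{-2}Bg,\qquad\mu^{-1}Cg\tag{14}$$
converge boundedly to $\kappa Vg$, $\kappa V^*g$, $V^*Vg$ and $\omega^2g$.

Now let $g\ge0$ be bounded and uniformly continuous, and fix $\epsilon>0$. The functions (14) tend to zero uniformly on $s>1+\epsilon$. On $s\le1+\epsilon$, they are at most the same four limits, with $V$ now acting on $[0,1+\epsilon]$, plus a uniform $o(1)$.

**Step 2: the limiting threshold.** With $p=x/\Sigma$, the limiting version of (4) is
$$\Lambda_\infty(x)=x^2\omega^2\|T\|^2,\qquad T=V(I-x\kappa V)^{-1}.$$
The kernel of $T$ is $e^{x\kappa(s-r)}\mathbb I\{r<s\}$, and $\Lambda_\infty$ increases continuously from $0$ to $\infty$.

At the root of $\Lambda_\infty(x)=1$, let $g$ be the positive leading eigenfunction of the compact operator $T^*T$, and put $y=Tg$. Then
$$y'=g+x\kappa y,\qquad g'=-x\kappa g-x^2\omega^2y,\qquad y(0)=g(1)=0.$$
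The ratio $z=xy/g$ satisfies $z'=x(1+2\kappa z+\omega^2z^2)$, and runs from $0$ to $\infty$ on $[0,1)$. Hence the root is $x_*$. On $[0,1+\epsilon]$, the root is $x_*/(1+\epsilon)$ by scaling.

**Step 3: comparison.** The operators in (14) have uniformly bounded norms by (8), so their restrictions to $L^2(0,1)$ converge strongly. Truncating the series $R$ and using positivity gives $\liminf\Lambda(x/\Sigma)\ge\Lambda_\infty(x)$. Thus $\limsup\Sigma\,p_c(u)\le x_*$.

Conversely, let $x<x_*/(1+\epsilon)$. On $[0,1+\epsilon]$, consider the equations
$$g=1+x(\kappa V^*g+V^*Vh),\qquad h=1+x(\omega^2g+\kappa Vh).$$
Eliminating $h$ leaves a Neumann series in $x^2\omega^2T^*T$, which converges. The solutions are continuous and at least one. Extend them as constants to the right, and put $\tilde h=\mu h/\Sigma$. By Step 1, for large $u$ and $p=x/\Sigma$,
$$p(A^*g+B\tilde h)\le g,\qquad p(Cg+A\tilde h)\le\tilde h$$
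everywhere. Iterating gives $pR^*B\tilde h\le g$ and $pRCg\le\tilde h$, and hence $p^2R^*BR\,Cg\le g$. Schur's test with the function $C^{1/2}g$ yields $\Lambda(p)\le1$. So $\liminf\Sigma\,p_c(u)\ge x_*/(1+\epsilon)$, and $\epsilon$ is arbitrary. ∎

### A.6 Proof of Theorem 2.4

Let $\Lambda_u$ denote (4) for the removal of all degrees above $u$. The associated operators increase with $u$ to those of $q\equiv1$. For $q\equiv1$, the operator $C$ is the constant $\mu\omega^2$. The operators $A$ and $B$ are convolutions, restricted to the half-line, with measures of total masses $\rho_1$ and $\rho_2/\mu$.

If $p\nu<1$, then $p\|A\|<1$ for $q\equiv1$, and
$$\Lambda_u(p)\le\Lambda(p)\le\frac{p^2\omega^2\rho_2}{(1-p\rho_1)^2}<1.$$
Hence $p<p_c(u)$ for every $u$. By (9) and Step 1 of Appendix A.3, the intact network has no giant.

Now let $p\nu>1$ and $g=\mathbb I_{[0,L]}$. For $q\equiv1$, Fatou's lemma gives
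$$\liminf_{L\to\infty}L^{-1}\langle g,(A^*)^rBA^{r'}g\rangle\ge\rho_1^{r+r'}\rho_2/\mu,$$
including when the masses are infinite. By monotone convergence,
$$\sup_u\Lambda_u(p)\ge p^2\omega^2\rho_2\Big(\sum_{r\ge0}(p\rho_1)^r\Big)^2>1.$$
So $p_c(u)<p$ for some $u$. If $p\le1$, the attacked network has a giant by Theorem 2.2, and therefore so does the intact network. ∎
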